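# Sharp Limits to Entropy Estimation with Priors That Are Uniform on Entropy Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level sets of Shannon entropy in the simplex of $K$-dimensional probability vectors were recently found to be dominated, below a critical entropy, by vectors with one condensed component. Here we determine how well these ensembles can serve to infer the entropy itself from $N$ samples. We consider every prior whose density is constant on each level set, including the entropic priors $e^{-\lambda KH}$ and their mixtures. For $K\to\infty$ and $2K\le N\le K^{1+o(1)}$, we prove that the smallest worst-case mean absolute error of the posterior mean is asymptotic to $K\log K/(N+K+\sqrt{8NK})$. In this range, even the best prior of the class is worse than the naive plug-in estimator by a factor of order $\log K$. The proof extends the volume of the level sets to arbitrary data, to exponential order. The condensed branch of this volume begins at the harmonic mean of the surprisals, which can lie macroscopically below the typical entropy.

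## I. Introduction

The simplex $\Delta_{K-1}$ of probability vectors $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$ is partitioned into the level sets of the entropy $H(\boldsymbol\pi)=-\sum_i\pi_i\log\pi_i$. Arenaza, Risau-Gusman, Samengo and Hernández [1] studied these sets with saddle-point methods and simulations. They found that, below a critical entropy close to $\log K$, a typical vector consists of one *condensate* and a *fluid* of components of order $1/K$. Related phenomena occur under other pairs of constraints [2].

To reach these level sets, Ref. [1] uses the prior $e^{-\lambda KH(\boldsymbol\pi)}$. Its stated advantage over Dirichlet priors is that it gives equal weight to vectors of equal entropy. Its stated drawback is that the evidence can no longer be computed analytically.

Priors of this kind are natural candidates for inference. The uniform prior [3] almost fixes the entropy in advance, which led Nemenman, Shafee and Bialek [4] to flatten the prior distribution of $H$. Hernández and Samengo [5] proposed mixing maximum-entropy priors for this purpose. When the reference measure is uniform, such a mixture simply reweights the level sets. We therefore ask: how far can the construction be improved by choosing the best possible weights?

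Write $L=\log K$ and $X=H(\boldsymbol\pi)/L$. A *level-set prior* is a probability density on the simplex of the form $w(X)$. The function $w\ge0$ need only be measurable, and may depend on $K$ and on the sample size $N$.

We draw $N$ independent samples from $\mathbf p\in\Delta_{K-1}$, obtaining counts $\mathbf n$. The posterior is proportional to $w(X)\boldsymbol\pi^{\mathbf n}$, where $\boldsymbol\pi^{\mathbf n}=\prod_i\pi_i^{n_i}$. Let $\hat H_w$ be the posterior mean of the entropy, and define

$$
R(w)=\sup_{\mathbf p}\mathbb E_{\mathbf p}\big|\hat H_w-H(\mathbf p)\big|,\qquad
\rho(c)=\begin{cases}(1+c+\sqrt{8c})^{-1},&c\ge2,\\ (3+2c)^{-1},&0<c\le2.\end{cases}
$$

**Theorem 1.** *Let $K\to\infty$, with $\liminf N/K>0$ and $\log N/\log K\to1$.*

*(a) Fix $\epsilon\in(0,1)$ and any sequence of level-set priors. There are vectors $\mathbf p$ and signs $\pm$ such that, with probability tending to one, the posterior gives mass at least $1-1/K$ to*

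$$
\pm\big[H(\boldsymbol\pi)-H(\mathbf p)\big]>(1-\epsilon)\,\rho(N/K)\log K .
$$

*(b) If $N\ge2K$, then*

$$
\inf_wR(w)=\big(1+o(1)\big)\,\frac{K\log K}{N+K+\sqrt{8NK}}.\tag{1}
$$

Part (a) says that the whole posterior lies on one side of the truth, so its error bars fail along with its mean. We also deduce that, for fixed $\varepsilon>0$, the sample size beyond which $\inf_wR(w)$ stays below $\varepsilon$ nats is asymptotic to $K\log K/\varepsilon$. The uniform prior already achieves this, so reweighting does not even improve the constant.

For comparison, the plug-in estimator, based on $\hat{\mathbf p}=\mathbf n/N$, satisfies [6, Theorem 3]

$$
\mathbb E_{\mathbf p}\big|H(\hat{\mathbf p})-H(\mathbf p)\big|\le \frac KN+\frac{\log N}{\sqrt N}.\tag{2}
$$

At fixed accuracy it needs $O(K)$ samples, and the best estimators need only order $K/\log K$ [7].

An example, derived in Sect. IV, shows the size of the effect. Take $N=K$ and the level-set prior that makes $X$ uniform on $[0.1,0.9]$. If $\mathbf p$ is uniform on about $K^{1/4}$ symbols, each of them is seen about $K^{3/4}$ times. The posterior nevertheless concentrates at twice the true entropy.

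The closest earlier lower bounds are those of Jiao, Venkat, Han and Weissman [6] for symmetric Dirichlet priors. Their results give the order $K\log K/N$ for the uniform prior, which is the only Dirichlet prior in our class. Theorem 1 covers an infinite-dimensional, non-conjugate class and identifies the optimal constant. The proofs do not use the approximations of Ref. [1].

## II. The volume of the level sets in the presence of data

### A. The weighted partition function

Define

$$
a_i=n_i+1,\qquad A=N+K,\qquad q_i=a_i/A .
$$

Let $\mathsf P$ and $\mathsf E$ refer to the Dirichlet law with density proportional to $\boldsymbol\pi^{\mathbf n}$. Under this law, let $F(x)=\mathsf P(X\le x)$ and $G=1-F$, and let $g_{\mathbf n}$ be the density of $X$.

Up to normalisation, $g_{\mathbf 0}(x)$ is the partition function $Z(xL)$ of Ref. [1], and $g_{\mathbf n}/g_{\mathbf 0}$ is the evidence for the level set $X=x$. Under the prior $w$, the posterior law of $X$ is

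$$
\Pi_{\mathbf n}(dx)\propto w(x)\,g_{\mathbf n}(x)\,dx.\tag{3}
$$

Since $w$ is arbitrary, we need pointwise estimates of $g_{\mathbf n}$. The concavity of the entropy reduces them to tail estimates (Appendix A).

**Lemma 1.** *For $0<x<x+s<1$,*

$$
\frac{F(x)G(x)}{x}\le g_{\mathbf n}(x)\le\min\Big\{\frac{A\,G(x)}{1-x},\ \frac{2A\,F(x+s)}{s}\Big\}.
$$

### B. The rate function and its condensed branch

The data enter through the scaled surprisals, capped at one, and their distribution:

$$
\xi_i=\min\Big\{1,\frac{\log(1/q_i)}{L}\Big\},\qquad \nu_{\mathbf n}=\sum_iq_i\,\delta_{\xi_i}.
$$

For a probability measure $\nu$ on $[0,1]$, let

$$
I_\nu(x)=\max_{0\le t\le1}\int\log\Big[t\,\frac{\xi}{x}+(1-t)\,\frac{1-\xi}{1-x}\Big]\nu(d\xi),\tag{4}
$$

and let $t_\nu(x)$ be a maximiser. The bracket equals $1+\theta(\xi-x)$, with $\theta=(t-x)/[x(1-x)]$.

This is the minimum-divergence function of Honda and Takemura [8], which is known to govern *linear* statistics of Dirichlet vectors [9]. Appendix B shows that it also governs the entropy.

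**Theorem 2.** *Fix $\delta\in(0,\frac12)$. As $K\to\infty$, uniformly in $N\ge0$, in $\mathbf n$ and in $x\in[\delta,1-\delta]$,*

$$
\log g_{\mathbf n}(x)=-A\,I_{\nu_{\mathbf n}}(x)+o(A).
$$

*Moreover, $F(\frac12)\ge e^{-A}$ and $G(\frac12)\ge e^{-A}$ for large $K$.*

The same appendix shows that weak convergence of $\nu$ implies locally uniform convergence of $I_\nu$. It also shows that $I_\nu$ is locally Lipschitz, with

$$
I_\nu'(x)=\frac{x-t_\nu(x)}{x(1-x)}\quad\text{almost everywhere.}\tag{5}
$$

Differentiating the integral in Eq. (4) at $t=1$ shows that this value is optimal exactly when

$$
x\le x_c=\Big(\int\frac{\nu(d\xi)}{\xi}\Big)^{-1}.
$$

On this branch, $g_{\mathbf n}(x)\propto x^{N+K}$ to exponential order. This is the volume obtained by shrinking a fixed fluid and giving the remaining mass $1-x/x_c$ to one component.

Without data, $\nu=\delta_1$ and $x_c=1$, in agreement with Ref. [1], where the critical and typical entropies nearly coincide. That coincidence does not survive in general. The typical value of $X$, where $I_\nu$ vanishes, is the arithmetic mean of $\nu$, whereas $x_c$ is its harmonic mean.

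### C. Extreme entropies and typical entropies

A prior may place enormous weight near $x=0$ or $x=1$, where Theorem 2 does not apply. The next estimates, proved in Appendix C, cover both ends. They hold for large $K$, with constants that depend only on $b$ and $C_0$.

**Lemma 2.** *(a) Suppose that $n_1$ is the largest count and that $q_i\le K^{-b}$ for $i\ge2$, with $b\in(0,1]$. Define $m(x)\in(0,x]$ by $m\log(eK/m)=xL$. Then*

$$
g_{\mathbf n}(x)=x^{-1}m(x)^{A-a_1}e^{O(A)},\qquad 0<x\le\tfrac14 .
$$

*(b) Suppose that $K\sum_{i\ge2}q_i^2\le C_0$. Let $\alpha(x)$ be the maximum of $\pi_1$ on $\{X\ge x\}$. Then $\alpha(x)\le1-x+1/L$ and*

$$
g_{\mathbf n}(x)=g_{\mathbf 0}(x)\,\alpha(x)^{n_1}e^{O(A)}\qquad\text{for almost every }x\in[\tfrac12,1).
$$

When $N\gg K$, we also need finer information near the typical entropy (Appendix D).

**Lemma 3.** *Let $V=\sum_iq_i[\log(1/q_i)-H(\mathbf q)]^2$. Then*

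$$
|\mathsf EH-H(\mathbf q)|\le K/A,\qquad \mathsf E|H-H(\mathbf q)|\le K/A+\sqrt{V/A}.
$$

*For large $K$ and $0<\lambda\le1/(4+4\log2A)$, with an absolute constant $C$,*

$$
\mathsf E\,e^{\lambda A[H(\mathbf q)-H]}\le2\exp\big(C\lambda K+2\lambda^2AV\big).
$$

## III. A lower bound for every level-set prior

We compare data drawn from a condensed vector with data drawn from a vector that is uniform on a block of symbols. Any prior that handles the first kind turns out to overestimate the entropy of the second.

Set $r_K=(1-\epsilon)\rho(N/K)$. We may assume $\epsilon\le\frac12$. Suppose that Theorem 1(a) fails. Then there are $\eta>0$ and a subsequence along which

$$
\mathbb P_{\mathbf p}\Big[\Pi_{\mathbf n}\big(\pm[X-H(\mathbf p)/L]\le r_K\big)\ge\tfrac1K\Big]\ge\eta
\quad\text{for every }\mathbf p\text{ and both signs.}\tag{6}
$$

Passing to a further subsequence, assume that $N/K\to c\in(0,\infty]$. Put $\kappa=\lim K/A=1/(1+c)$ and $r=\lim r_K$.

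### A. Condensed samples and block samples

A *condensed sample* with parameter $y\in(0,1)$ is a sequence of count vectors for which $n_1/N\to1-y$ and $K\sum_{i\ge2}q_i^2$ is bounded. The symbols $i\ge2$ with $q_i>L/K$ then have total weight $O(1/L)$. Hence

$$
\nu_{\mathbf n}\to\nu=(1-z)\delta_0+z\delta_1,\qquad z=\kappa+(1-\kappa)y,\qquad t_\nu\equiv z .
$$

Such samples arise from $\mathbf p=(1-y,\frac y{K-1},\dots,\frac y{K-1})$, whose entropy is $yL+O(1)$. For this vector, $\mathbb E_{\mathbf p}a_i^2\le2[A/(K-1)]^2$ when $i\ge2$, so $K\sum_{i\ge2}q_i^2$ has mean at most $3$. By Markov's inequality it is at most $6/\eta$ with probability at least $1-\eta/2$. The event in Eq. (6) therefore contains a condensed sample, for either sign.

A *block sample* with parameter $v\in(0,1)$ is a sequence of count vectors supported on $M=K^{v+o(1)}$ symbols, each satisfying $|Mn_i/N-1|\le(M/N)^{1/3}$. In this case $\nu_{\mathbf n}\to(1-\kappa)\delta_v+\kappa\delta_1$. The maximiser in Eq. (4) is the non-increasing function

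$$
t_v(x)=1\quad(x\le v),\qquad t_v(x)=\min\Big\{1,\frac{\kappa x(1-v)}{x-v}\Big\}\quad(x>v).\tag{7}
$$

By Chernoff's bound, the uniform distribution on $M$ symbols produces such counts with probability tending to one. For this distribution, the event in Eq. (6) contains a block sample.

The following lemma is an approximate version of the monotone likelihood ratio property [10]. It holds for every sequence of priors.

**Lemma 4.** *Let $\mathbf n$ be a condensed sample with parameter $y$. Each bound below holds for some $\sigma>0$ and all large $K$.*

*(a) If $\mathbf n'$ is a condensed sample with parameter $y'>y$, and $0<x_1<x_2<1$, then*

$$
\Pi_{\mathbf n'}(X\le x_1)\,\Pi_{\mathbf n}(X\ge x_2)\le e^{-\sigma A}.
$$

*(b) Let $\mathbf n'$ be a block sample with parameter $v$. If $0<x_1<x_2<1$ and $t_v>z$ on $(0,x_2)$, then $x_2$ has a neighbourhood $U$ with*

$$
\Pi_{\mathbf n'}(X\le x_1)\,\Pi_{\mathbf n}(X\in U)\le e^{-\sigma A}.
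$$

*Proof.* Let $\ell=A^{-1}\log(g_{\mathbf n'}/g_{\mathbf n})$. By Theorem 2, $\ell$ converges locally uniformly to a continuous function. By Eq. (5), the limit is strictly increasing on $(0,1)$ in case (a), and on $(0,x_2]$ in case (b).

Label the symbols so that $n_1'$ is the largest count of $\mathbf n'$. In both cases $q_1-q_1'$ has a positive limit. For small $\delta$, Lemma 2(a) gives

$$
\ell\le(q_1-q_1')\log\delta+O(1)\quad\text{on }(0,\delta].
$$

In case (a), Lemma 2(b) also gives

$$
\ell\ge(q_1-q_1')\log\frac1{2\delta}-O(1)\quad\text{almost everywhere on }[1-\delta,1).
$$

The $O(1)$ terms do not depend on $\delta$. Taking $\delta$ small enough, we obtain $\ell(x)\le\ell(x')-\sigma$ for $x\le x_1$ and almost every $x'$ in $[x_2,1)$ or in $U$, respectively. Equivalently,

$$
g_{\mathbf n'}(x)g_{\mathbf n}(x')\le e^{-\sigma A}g_{\mathbf n}(x)g_{\mathbf n'}(x').
$$

Integrating against $w(x)w(x')$ and normalising as in Eq. (3) proves both claims. ∎

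### B. Locating the posterior of a condensed sample

Let $r<y<1-r$, and let $\zeta>0$ be small. Equation (6) provides condensed samples $\mathbf n^\pm$, with parameters $y\pm\zeta$, such that

$$
\Pi_{\mathbf n^-}(X\ge y-r-2\zeta)\ge\tfrac1K,\qquad \Pi_{\mathbf n^+}(X\le y+r+2\zeta)\ge\tfrac1K .
$$

Take any condensed sample $\mathbf n$ with parameter $y$. Lemma 4(a), applied to the pairs $(\mathbf n^-,\mathbf n)$ and $(\mathbf n,\mathbf n^+)$, gives

$$
\Pi_{\mathbf n}\big(|X-y|\ge r+3\zeta\big)\to0\qquad\text{for every }\zeta>0.\tag{8}
$$

### C. Sample size proportional to the dimension

Suppose that $c<\infty$, so that $0<r<\rho(c)$ and $z=\kappa(1+cy)$. Choose

$$
y=\tfrac12(1+3r-cr)\ \text{ if }c\ge2,\qquad y=\tfrac12(1+r)\ \text{ if }c\le2 .
$$

In both cases $2r<y\le\frac12(1+r)<1-r$. On $[y-r,y+r]$, the parabola $x(1+r-x)$ is therefore smallest at the left end. Throughout this interval,

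$$
x(1+r-x)-r(1+cy)\ge\begin{cases}\frac14\big[(1-r-cr)^2-8cr^2\big],&c\ge2,\\[2pt] \frac14(1+r)(1-3r-2cr),&c\le2.\end{cases}\tag{9}
$$

The right-hand side is positive because $r<\rho(c)$.

Take a condensed sample $\mathbf n$ with parameter $y$. Along a subsequence, $\Pi_{\mathbf n}$ converges weakly. Let $x^*$ belong to the support of the limit. By Eq. (8), $x^*\in[y-r,y+r]$.

Set $v=x^*-r-2\zeta$. For small $\zeta$ we have $v>0$, and Eqs. (7) and (9) give $t_v(x^*)>z$. Since $t_v$ is non-increasing, Lemma 4(b) applies with $x_1=x^*-\zeta$ and $x_2=x^*$.

The mass $\Pi_{\mathbf n}(U)$ stays bounded away from zero. Hence $\Pi_{\mathbf n'}(X\le v+r+\zeta)$ is exponentially small for every block sample $\mathbf n'$ with parameter $v$. This contradicts Eq. (6).

### D. Sample size much larger than the dimension

Suppose that $c=\infty$, so that $\kappa=r=0$. Write $k=K/A$. Then $k\to0$, $k=K^{-o(1)}$ and $r_K\le(1-\epsilon)k$.

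The relevant exponents are now of order $K$, which the error term of Theorem 2 does not resolve. We avoid this loss by selecting a point at which the prior obeys an exact Lipschitz bound, as in Ekeland's variational principle [11]. Fix

$$
y=\epsilon/2,\qquad\theta=y/8,\qquad\zeta=\theta^2/11 .
$$

*Selecting the point.* Take a condensed sample $\mathbf n$ with parameter $y$. Its limiting rate function $I$ is smooth, with $I(y)=I'(y)=0$. Choose $\delta\in(0,y)$ so that $I(x)\le\theta|x-y|/4$ on $[y-\delta,y+\delta]$.

Divide this interval into $O(A)$ cells $J$ of length at most $1/A$, with midpoints $x_J$. Put $\omega(J)=\int_Jw\big/\int_0^1wg_{\mathbf n}$. By Theorem 2, uniformly in $J$,

$$
\Pi_{\mathbf n}(J)=\omega(J)\,e^{-AI(x_J)+o(A)} .
$$

Let $J^*$, with midpoint $x^*$, maximise $\omega(J)e^{-\theta A|x_J-y|/2}$. By Eq. (8), some cell at distance $o(1)$ from $y$ has posterior mass $e^{-o(A)}$, so the maximum is at least $e^{-o(A)}$. The maximum is also at most $\Pi_{\mathbf n}(J^*)e^{-\theta A|x^*-y|/4+o(A)}$. Consequently,

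$$
x^*\to y,\qquad \Pi_{\mathbf n}(J^*)\ge e^{-o(A)},\qquad \omega(J)\le\omega(J^*)\,e^{\theta A|x_J-x^*|/2}\ \text{ for all }J.\tag{10}
$$

The last bound follows from maximality and the triangle inequality, and has no error term.

*Choosing the block.* Since $K^{-y+o(1)}=o(k)$, there is an integer $M$ with

$$
(\log M)/L=x^*-(1-y+\zeta)k+o(k).
$$

Apply Eq. (6) to the uniform distribution on $M$ symbols. Because $r_K\le(1-2y)k$, it provides a block sample $\mathbf n'$, with parameter $y$, such that

$$
\Pi_{\mathbf n'}(X\le x^*-yk)\ge1/K.\tag{11}
$$

For this sample, $\log(1/q_i)$ equals $\log M+O(k)$ on the block and $\log A$ outside it. The symbols outside have total weight $k(1+o(1))$. Therefore

$$
H(\mathbf q)/L=x^*-\zeta k+o(k),\qquad V\le kL^2 .
$$

*Estimating its posterior.* By Lemma 3, the median $x_m$ of $X$ under the Dirichlet law of $\mathbf n'$ is also $x^*-\zeta k+o(k)$. Hence $x_m\le0.3$ and $J^*\subset[x_m,x_m+2\zeta k]$.

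The function $G$ is log-concave (Appendix A), and $G(\frac12)\ge e^{-A}$. It follows that $G(x_m+s)\ge\frac12e^{-5sA}$ for $0\le s\le0.2$. Lemma 1 then gives

$$
g_{\mathbf n'}\ge\tfrac14e^{-10\zeta K}\quad\text{on }J^*.
$$

For $y-\delta\le x\le x^*-yk$, we use Lemma 1 with $s=1/A$, and Markov's inequality with $\lambda=\theta/L$ in Lemma 3:

$$
g_{\mathbf n'}(x)\le\exp\big[-\theta A(x^*-x)+\theta\zeta K+2\theta^2K+o(K)\big].
$$

Sum over the cells using Eq. (10), and divide by the contribution of $J^*$. The result is

$$
\Pi_{\mathbf n'}(y-\delta\le X\le x^*-yk)\le e^{K[-\theta y/2+2\theta^2+(\theta+10)\zeta+o(1)]}\le e^{-\theta^2K+o(K)} .
$$

Finally, $t_y=1>z$ on $(0,y)$. Lemma 4(b) with $x_2=y$, together with Eq. (10), shows that $\Pi_{\mathbf n'}(X\le y-\delta)$ is exponentially small as well. These two bounds contradict Eq. (11), which proves Theorem 1(a). ∎

Since $0\le X\le1$ and $Kr_K\to\infty$, part (a) implies that the posterior mean is wrong by at least $(1-o(1))r_KL$, with probability tending to one. As $\epsilon$ is arbitrary,

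$$
\inf_wR(w)\ge(1-o(1))\,\rho(N/K)\log K.\tag{12}
$$

## IV. Priors that attain the bound

It suffices to prove the upper bound in Eq. (1) along subsequences with $N/K\to c$. The argument works for all $N\ge K$.

### A. The uniform prior

With $k=K/A$ and $\mathbf u$ the uniform vector, we have $\mathbf q=(1-k)\hat{\mathbf p}+k\mathbf u$. Writing $h_2$ for the binary entropy,

$$
0\le H(\mathbf q)-H(\hat{\mathbf p})\le kL+h_2(k)\le k\log(eA).
$$

Lemma 3 and Eq. (2) then give, for constant $w$,

$$
R(w)\le\frac{K\log(e^2A)}{A}+\frac KN+\frac{\log N}{\sqrt N}.\tag{13}
$$

This proves Eq. (1) when $c=\infty$. The right-hand side of Eq. (13) decreases with $N$ for $N\ge8$. Together with Eq. (12), this gives the sample size $(1+o(1))K\log K/\varepsilon$ stated in Sect. I.

### B. The optimal weights for proportional samples

For $c<\infty$, let $r=(1+c+\sqrt{8c})^{-1}$ and

$$
w(x)\propto x^{-K}\Big(\frac{1-x}{x}\Big)^{rN}\ \text{ on }[r,1-r],\qquad w=0\ \text{ elsewhere}.\tag{14}
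$$

The first factor cancels the volume of the level set, to exponential order. The second tilts the prior towards low entropies.

Take any sequence of count vectors. Along a subsequence, $\sum_i\hat p_i\delta_{\xi_i}$ converges to a measure $\mu$. Its mean is $y=\lim H(\hat{\mathbf p})/L$, because $L\xi_i=\log(1/\hat p_i)+O(1)$ whenever $n_i\ge1$. At most $K/L$ symbols have $q_i>L/K$, so

$$
\nu_{\mathbf n}\to\nu=\kappa\delta_1+(1-\kappa)\mu .
$$

By Theorem 2, the posterior concentrates on the maximisers in $[r,1-r]$ of

$$
\Phi(x)=-\kappa\log x+(1-\kappa)\,r\log\frac{1-x}{x}-I_\nu(x).
$$

By Eq. (5), almost everywhere,

$$
\Phi'(x)=\frac{t_\nu(x)-\tau(x)}{x(1-x)},\qquad\tau(x)=\kappa+(1-\kappa)(x+r).\tag{15}
$$

For $x<1-r$ we have $x<\tau(x)<1$. The integral in Eq. (4) is strictly concave in $t$, so $t_\nu(x)-\tau(x)$ has the sign of

$$
\int\frac{\xi-x}{1+\theta(\xi-x)}\,\nu(d\xi),\qquad\theta=\frac{\tau(x)-x}{x(1-x)}>0 .
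$$

The integrand is concave in $\xi$. Among measures $\mu$ of mean $y$, the integral is thus smallest for $(1-y)\delta_0+y\delta_1$ and largest for $\delta_y$. In other words, condensed samples and block samples are the extreme cases.

If $x<y-r$, the first extreme has $t=\kappa+(1-\kappa)y>\tau(x)$, so $\Phi'(x)>0$. If $x>y+r$, the second extreme has

$$
t\le\frac{\kappa x(1-y)}{x-y}<\frac{\kappa x(1+r-x)}{r}\le\tau(x),
$$

so $\Phi'(x)<0$. The last inequality is equivalent to $x^2-(1+r-cr)x+r+cr^2\ge0$. It holds because the discriminant, $(1-r-cr)^2-8cr^2$, vanishes.

The interval $[y-r,y+r]$ meets $[r,1-r]$, so it contains every maximiser. Since the sequence of counts was arbitrary,

$$
\max_{\mathbf n}|\hat H_w-H(\hat{\mathbf p})|\le(r+o(1))L .
$$

Equation (2) completes the proof of Theorem 1(b). ∎

### C. The prior that is flat in the entropy

Let $w\propto1/g_{\mathbf 0}$ on $[\delta,1-\delta]$, so that $X$ is a priori uniform on this interval. Equation (15) then holds with $r=0$.

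For a condensed sample with $\delta<y<1-\delta$, the posterior concentrates at the correct value $x=y$. For a block sample, it concentrates at the root of

$$
v(1-x)=cx(x-v),
$$

whenever this root lies in the interval. If $N=K$, the root is $x=\sqrt v$. The choice $v=\frac14$ gives the example of Sect. I.

## V. Conclusions

Treating all vectors of equal entropy alike is a strong assumption in high dimensions. With $N$ proportional to $K$, weights that flatten the prior on the entropy give the right answer for condensed vectors and a macroscopically wrong one for block vectors. The optimal weights of Eq. (14) share the error between these two families, and no weights can remove it. For $K\ll N\le K^{1+o(1)}$, the worst-case gain over the uniform prior disappears to leading order.

The results are asymptotic and concern the worst case. For $N<2K$ the optimal constant remains open. At $N=K$, for instance, Eqs. (12) and (14) place it between $0.200$ and $0.208$. We have not treated $N=o(K)$, nor priors built on a non-uniform reference measure, such as that of Ref. [4].

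## Appendix A: From tails to densities

We use the Borell–Brascamp–Lieb inequality [12] in the following form. If a density $f$ on a $d$-dimensional convex set has $f^{1/N}$ concave, then $\mathsf P(\cdot)^{1/(N+d)}$ is concave under Minkowski combinations of non-empty convex subsets. For constant $f$ this holds with $N=0$.

The weighted geometric mean $(\boldsymbol\pi^{\mathbf n})^{1/N}$ is concave, and so is $H$. Hence $G^{1/(A-1)}$ is concave on $[0,1)$, and so is $\log G$. In particular $X$ has a density, which we take to be the right derivative $g=-G'$.

The first concavity gives $g(x)\le AG(x)/(1-x)$. The second shows that $g/G$ is non-decreasing, so

$$
\frac{F(x)}x\le\frac{-\log G(x)}{x}\le\frac{g(x)}{G(x)}\le\frac{-\log G(x+s)}{s}.
$$

If $F(x+s)\le\frac12$, the last term is at most $2F(x+s)/s$. Otherwise, $g(x)\le A/(1-x)\le2AF(x+s)/s$. This proves Lemma 1. ∎

## Appendix B: Derivation of the rate function

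### 1. Elementary properties

Let $\beta(\xi)$ be the bracket in Eq. (4). Changing $x$ to $x'$ multiplies it by a factor between $x/x'$ and $(1-x)/(1-x')$. Thus $I_\nu$ is $1/\delta$-Lipschitz on $[\delta,1-\delta]$, where also $0\le I_\nu\le\log(1/\delta)$.

Replacing $\theta$ by $(1-\epsilon)\theta$ turns $\beta$ into $(1-\epsilon)\beta+\epsilon$. Shrinking the range of $\theta$ by the factor $1-\epsilon$ therefore lowers the maximum by at most $-\log(1-\epsilon)$. On the smaller range, the integrands are uniformly Lipschitz in $\xi$. This proves continuity in $\nu$.

At a maximiser, $\int t\xi/(x\beta)\,d\nu=t$. This is the stationarity condition for $0<t<1$, and it is immediate for $t=0$ and $t=1$. Differentiating Eq. (4) in $x$ at fixed $t$ gives $-t/x+(1-t)/(1-x)$, which is Eq. (5).

From now on write $\pi_i=Y_i/S$, where the $Y_i$ are independent Gamma variables of shapes $a_i$ and $S=\sum_iY_i$. The sum $S$ is independent of $\boldsymbol\pi$. For positive $\beta_i$ and $B$, Markov's inequality for $\exp\sum_i(1-\beta_i/B)Y_i$ gives the known bound [9]

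$$
\mathsf P\Big(\sum_i\beta_i\pi_i\le B\Big)\le B^A\prod_i\beta_i^{-a_i}.\tag{B1}
$$

Let $D$ denote the Kullback–Leibler divergence. Since $L\xi_i\le\log(1/q_i)$ and $\sum_iK^{-\xi_i}\le2$, every $\boldsymbol\pi$ satisfies

$$
L\sum_i\pi_i\xi_i-D(\boldsymbol\pi\|\mathbf q)\le H(\boldsymbol\pi)\le L\sum_i\pi_i\xi_i+\log2.\tag{B2}
$$

Write $I=I_{\nu_{\mathbf n}}$ and fix a small $\epsilon>0$. Let $\theta$ be optimal in the shrunken range, and put $\beta_i=1+\theta(\xi_i-x)\in[\epsilon,1/\delta]$. Then

$$
I(x)-2\epsilon\le\sum_iq_i\log\beta_i\le I(x).
$$

### 2. Upper bound

Suppose that $\theta\le0$. By Eq. (B2), $X\ge x$ implies $\sum_i\beta_i\pi_i\le1+o(1)$. Equation (B1) gives $G(x)\le e^{-A[I(x)-2\epsilon-o(1)]}$.

Suppose that $\theta>0$. The set $T=\{i:\pi_i>Lq_i\}$ satisfies $\sum_{i\in T}q_i\le1/L$. It has at most $A/L$ elements, so it takes at most $e^{Ah_2(1/L)}=e^{o(A)}$ values. Moreover,

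$$
H(\boldsymbol\pi)\ge L\sum_{i\notin T}\pi_i\xi_i-\log L .
$$

For each possible $T$, define $\beta_i^T=1-\theta x\ge\epsilon$ on $T$ and $\beta_i^T=\beta_i$ elsewhere. This changes $\sum_iq_i\log\beta_i$ by $O(1/L)$. The event $X\le x+1/A$ implies $\sum_i\beta_i^T\pi_i\le1+o(1)$ for some $T$. Equation (B1) and a union bound give $F(x+1/A)\le e^{-A[I(x)-2\epsilon-o(1)]}$.

In both cases, Lemma 1 transfers the bound to $g_{\mathbf n}(x)$.

### 3. Lower bound

Put $d=\sum_iq_i(\xi_i-x)/\beta_i$ and $s=\theta d$, so that $\sum_iq_i/\beta_i=1-s$. By optimality, $d>0$ forces $\theta=(1-\epsilon)/x$, and $d<0$ forces $\theta=-(1-\epsilon)/(1-x)$. Hence $0\le s\le1-\delta$ and $|d|\le1$.

Let $\mathbf e$ be a vertex of the simplex if $d\ge0$, and the uniform vector if $d<0$. In every case,

$$
\sum_iq_i\xi_i/\beta_i+sH(\mathbf e)/L=x+\epsilon d.\tag{B3}
$$

Let $\mathcal E$ be the event that $\sum_iY_i^2/a_i\le8A$ and that $\sum_iY_i$, $\sum_iY_i/\beta_i$ and $\sum_i\xi_iY_i/\beta_i$ lie within $A^{2/3}$ of their means. Markov's and Chebyshev's inequalities give $\mathsf P(\mathcal E)\ge\frac12$ for large $K$. On $\mathcal E$, the probability vector $\tilde\pi_i\propto Y_i/\beta_i$ satisfies

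$$
D(\tilde{\boldsymbol\pi}\|\mathbf q)\le\log\sum_i\tilde\pi_i^2/q_i=O(1).
$$

Consider the map $Y_i'=Y_i/\beta_i+Ase_i$. On $\mathcal E$ we have $\sum_iY_i'=A+o(A)$. The normalised image is a mixture of $\tilde{\boldsymbol\pi}$ and $\mathbf e$, with weight $s+o(1)$ on the latter. Its entropy differs from the weighted mean of their entropies by at most $\log2$. By Eqs. (B2) and (B3), it satisfies $|X-x|\le2\epsilon$.

Since $a_i\ge1$, the Gamma density at $\mathbf Y'$, multiplied by the Jacobian, is at least the density at $\mathbf Y$ times $e^{\sum_i(Y_i-Y_i')}\prod_i\beta_i^{-a_i}$. Integrating over $\mathcal E$ gives

$$
\mathsf P(|X-x|\le2\epsilon)\ge e^{-AI(x)-o(A)} .
$$

Apply this at $x\pm3\epsilon$, with $\delta$ halved. Both $F(x)$ and $G(x)$ are then at least $e^{-A[I(x)+O(\epsilon)]-o(A)}$, and one of them is at least $\frac12$. Lemma 1 gives the same lower bound for $g_{\mathbf n}(x)$.

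Letting $\epsilon\to0$ proves the first claim of Theorem 2. The second follows from $I(\frac12)\le\log2<1$. ∎

## Appendix C: Level sets of extreme entropy

We use $\Gamma(a)=a^ae^{O(a)}$ for $a\ge1$. Since $1\le q_1^{-a_1}\le e^A$, it gives

$$
\frac{\Gamma(A)}{\prod_i\Gamma(a_i)}=e^{O(A)}\prod_{i\ge2}q_i^{-a_i}.\tag{C1}
$$

We also use the grouping bound

$$
H(\boldsymbol\pi)\le h_2(\pi_1)+(1-\pi_1)L.\tag{C2}
$$

### 1. Low entropy

By Eq. (C2), $1-\pi_1\le m$ implies $X\le x$. The variable $1-\pi_1$ has law $\mathrm{Beta}(A-a_1,a_1)$, which is stochastically smaller than $\mathrm{Beta}(A-a_1,1)$. Thus $F(x)\ge m^{A-a_1}$. Together with $G(x)\ge e^{-A}$ and Lemma 1, this gives the lower bound.

For the upper bound, Lemma 1 with $s=x$ reduces the claim to $F(2x)\le m^{A-a_1}e^{O(A)}$. Exchanging the largest component with $\pi_1$ does not decrease $\boldsymbol\pi^{\mathbf n}$. At the cost of a factor $K$, we may therefore assume that $\pi_i\le\frac12$ for $i\ge2$.

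Let $f(p)=p\log(e/p)$. On $(0,\frac12]$, the function $f(p)/p^{1/3}$ is increasing and $f(p)\le3p\log(1/p)$. Put $u_i=\pi_i/(mq_i)$. Whenever $i\ge2$ and $u_i\ge1$,

$$
f(\pi_i)\ge u_i^{1/3}f(mq_i)\ge u_i^{1/3}\,b\,q_i\,xL .
$$

Hence $X\le2x$ implies $\sum_{i\ge2}a_iu_i^{1/3}\le(1+6/b)A$. Bounding $\pi_1^{n_1}$ by one,

$$
F(2x)\le Ke^{(1+6/b)A}\frac{\Gamma(A)}{\prod_i\Gamma(a_i)}\prod_{i\ge2}\int_0^\infty\pi_i^{a_i-1}e^{-a_iu_i^{1/3}}d\pi_i .
$$

Each integral equals $3\,\Gamma(3a_i)\,a_i^{-3a_i}(mq_i)^{a_i}=(mq_i)^{a_i}e^{O(a_i)}$. Equation (C1) completes the proof of Lemma 2(a).

### 2. High entropy

The bound on $\alpha(x)$ follows from Eq. (C2). Almost everywhere, $g_{\mathbf n}=c_{\mathbf n}g_{\mathbf 0}\mathcal L$. Here $c_{\mathbf n}=\Gamma(A)/[\Gamma(K)\prod_i\Gamma(a_i)]$, and $\mathcal L(x)$ is the conditional mean of $\boldsymbol\pi^{\mathbf n}$ given $X=x$ under the uniform measure.

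Let $\mathcal M(x)$ be the maximum of $\boldsymbol\pi^{\mathbf n}$ on the convex set $\mathcal C=\{X\ge x\}$. Clearly $\mathcal L\le\mathcal M$. We claim that $\mathcal L\ge\mathcal Me^{-O(A)}$.

If $1-x<K^{-3}$, Pinsker's inequality places all components of any vector in $\mathcal C$ in $[\frac1{2K},\frac3{2K}]$, and the claim follows.

Otherwise, contract $\mathcal C$ by a factor $\frac12$ towards a maximiser. The image lies in $\mathcal C$ and has a fraction $2^{-(K-1)}$ of its volume. On the image, $\boldsymbol\pi^{\mathbf n}\ge2^{-N}\mathcal M$. Therefore $G(x)\ge c_{\mathbf n}2^{-A}\mathcal M\,G_{\mathbf 0}(x)$, where $G_{\mathbf 0}$ is the tail without data. Lemma 1 and Theorem 2 give $g_{\mathbf n}\ge e^{-A}G$ and $G_{\mathbf 0}\ge K^{-4}g_{\mathbf 0}$, which proves the claim.

It remains to evaluate $\mathcal M$ and $c_{\mathbf n}$. The vector with $\pi_1=\alpha(x)$ and equal remaining components lies in $\mathcal C$, so $\mathcal M\ge\alpha^{n_1}(4K)^{-(N-n_1)}$. Conversely, $\log u\le u$ gives

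$$
\sum_{i\ge2}n_i\log(K\pi_i)\le\sum_{i\ge2}n_i\Big(\frac{\pi_i}{q_i}+Kq_i\Big)\le(1+C_0)A .
$$

Thus $\mathcal M=\alpha^{n_1}K^{-(N-n_1)}e^{O(A)}$.

Finally, $-1/e\le\sum_{i\ge2}q_i\log(Kq_i)\le C_0$, so Eq. (C1) gives $c_{\mathbf n}=K^{N-n_1}e^{O(A)}$. This proves Lemma 2(b). ∎

## Appendix D: Fluctuations around the typical entropy

Let $f_i=\log(1/q_i)-H(\mathbf q)$, $Q=\sum_i\pi_if_i$ and $D=D(\boldsymbol\pi\|\mathbf q)$. Then $H(\boldsymbol\pi)-H(\mathbf q)=Q-D$. The Dirichlet covariances give

$$
\mathsf EQ=0,\qquad\mathsf EQ^2=\frac V{A+1},\qquad0\le\mathsf ED\le\sum_i\frac{\mathrm{Var}\,\pi_i}{q_i}=\frac{K-1}{A+1}.
$$

The first two claims of Lemma 3 follow.

For the exponential moment, note that $|2\lambda f_i|\le\frac12$. Jensen's inequality in the independent variable $S$ gives

$$
\mathsf Ee^{-2\lambda AQ}\le\mathsf Ee^{-2\lambda SQ}=\prod_i(1+2\lambda f_i)^{-a_i}\le e^{4\lambda^2AV}.\tag{D1}
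$$

Next, let $\varphi(u)=u\log u-u+1$ and $\chi(u)=u-1-\log u$. Comparing derivatives shows that $\varphi(u)\le(1+\log_+u)\chi(u)$.

Put $U_i=Y_i/a_i$ and $W_i=a_i\chi(U_i)$. Then $U_i\le2+2W_i$, and Chernoff's bound gives $\mathsf P(W_i\ge s)\le2e^{-s}$. If $U_i\le2A$, then $2\lambda a_i\varphi(U_i)\le W_i/2$. Using $e^u\le1+ue^u$,

$$
\mathsf E\big[e^{2\lambda a_i\varphi(U_i)};\,U_i\le2A\big]\le1+2\lambda\,\mathsf E\Big[W_i\big(1+\log(2+2W_i)\big)e^{W_i/2}\Big]\le1+C\lambda .
$$

On the event $A\le S\le2A$, every $U_i$ is at most $2A$, and

$$
\sum_ia_i\varphi(U_i)=SD+A\varphi(S/A)\ge AD .
$$

This event is independent of $D$ and has probability at least $\frac14$ for large $K$. Hence $\mathsf Ee^{2\lambda AD}\le4e^{C\lambda K}$. The Cauchy–Schwarz inequality and Eq. (D1) complete the proof of Lemma 3. ∎
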